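# Beating the Semidefinite Bound for Orthonormal Embeddings into Very Low Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $\epsilon_{opt}(k)$ be the least distortion of an orthonormal embedding of $n$ given vectors of $\mathbb{R}^d$ into $\mathbb{R}^k$. Grant, Hegde and Indyk achieve distortion $(k+1)\epsilon_{opt}(k)$ in polynomial time, which matches the integrality gap of their semidefinite program. We reduce the factor $k+1$ to $O(\sqrt k)$, in randomized polynomial time and with no extra dimensions. For every $1\le T\le k$, we also achieve the factor $O((k/T)\log^{10}2k)$ in time $2^{O(T)}\mathrm{poly}(n,d)$. Hence for $k=O(\log n)$, the range below the Johnson–Lindenstrauss bound, the polynomial-time factor drops from linear to polylogarithmic in $k$. The same method improves their bicriteria factor exponentially, in time $2^{\tilde O(k)}\mathrm{poly}(n,d)$. Finally, under the randomized Exponential Time Hypothesis, a factor $k^{\Omega(1)}$ is unavoidable in polynomial time when $k$ is unrestricted.**

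## I. Introduction

Projecting a dataset onto a subspace of low dimension makes it cheaper to store, search and measure. The projection is useful only if it does not shrink any data vector too much.

Let $V\subset\mathbb{R}^d$ consist of $n$ unit vectors, and let $1\le k<d$. An *orthonormal embedding* into $\mathbb{R}^k$ is a $k\times d$ matrix $\Phi$ with orthonormal rows. Its *distortion* is

$$\max_{v\in V}\ \big(1-\|\Phi v\|^2\big). \tag{1}$$

We write $\epsilon_{opt}(k)$, or just $\epsilon$, for the minimum of (1).

A rescaled random projection has small distortion once $k$ is a large multiple of $\log n$ [2]. With fewer dimensions, the embedding must be fitted to the data. Grant, Hegde and Indyk [1] do this by rounding a semidefinite program (SDP). For a target dimension $q\ge k$, their rounding gives distortion at most $\rho\,\epsilon_{opt}(k)$, where

$$\rho=\frac{q+1}{q+1-k}.$$

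The case $q=k$ is their Theorem 3.1, with factor $k+1$. The case $q=\lceil(1+1/\delta)k\rceil$ is their Theorem 3.2, with factor $1+\delta$.

No comparison with the value of that SDP can improve $k+1$ as a function of $k$. For a fine net of the sphere in $\mathbb{R}^{k+1}$, the SDP value is $1/(k+1)$, while $\epsilon_{opt}(k)$ is close to 1. We show that efficient algorithms can nevertheless do much better.

### A. Our Contributions

- We embed into exactly $k$ dimensions with distortion $O(\sqrt k)\,\epsilon_{opt}(k)$ in polynomial time (Theorem 2.1).
- For every $q\ge k$, we replace the factor $\rho$ by $O(\log^5 2\rho)$ in time $2^{\tilde O(k)}\mathrm{poly}(n,d)$. This is one end of a tradeoff between time and distortion (Theorem 3.1, our main result). In *polynomial* time and with $q=k$, the tradeoff gives the factor
$$O\big((1+k/\log 2n)\,\log^{10}2k\big).$$
For $k=\Theta(\log n)$, the earlier factor $O(\log n)$ thus becomes $O((\log\log n)^{10})$.
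- Under the randomized Exponential Time Hypothesis (ETH), there is a $c>0$ such that the factor $k^c$ cannot be achieved in time $2^{k^c}\mathrm{poly}(n,d)$ (Theorem 4.1). The best polynomial-time factor in terms of $k$ alone is then $k^{\Theta(1)}$.

Our polynomial-time bounds improve asymptotically on $\min\{k+1,O(\log n)\}$ when $k$ and $\log n/\sqrt k$ are both large. We do not improve Theorem 3.2 of [1] for bounded $\delta$, and the best exponent between $c$ and $1/2$ remains open. The constants in Section III are large, and we report no experiments.

As in [1], we compute with real numbers and treat eigendecomposition and the solution of a bounded SDP as polynomial-time operations. Our algorithms also draw Gaussian samples. They succeed with probability at least $2/3$.

### B. Applications

- *Similarity search*: If $V$ consists of the normalized differences of $N$ points, then (1) measures the worst contraction of a squared distance. Our polylogarithmic guarantee takes polynomial time for sketches of length $O(\log N)$.
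- *Subspace fitting*: Sections II and III never use that the vectors have unit length. Taking square roots, Theorem 2.1 approximates the Euclidean Kolmogorov $k$-width of any finite set within $O(k^{1/4})$.

### C. Prior Work

The SDP used in [1] comes from Varadarajan, Venkatesh, Ye and Zhang [3], whose randomized rounding gives the factor $O(\log n)$. To our knowledge, $\min\{k+1,O(\log n)\}$ is the best order of approximation published for general $k$ and $d$ in polynomial time. Later work gives bounds that depend on the spectrum of the data [4], gives streaming algorithms with larger factors [5], and applies the same SDP to Kolmogorov widths [6].

Finer accuracy is available at a higher cost. The factor $1+\delta$ can be reached in time $dn^{\mathrm{poly}(k/\delta)}$ [7], or in time doubly exponential in $k$ [8]. Theorem 2.1 of [1] gives a linear map, not necessarily orthonormal, with additive error $\delta$ in time $O(n^2)(k/\delta)^{O(k^2\log n/\delta^2)}$. Under ETH, a constant factor requires time $2^{k^{\Omega(1)}}$; see [10].

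When $d=k+1$, the problem is to find the width of a symmetric polytope. For this case, the method of Brieden et al. [9] gives the factor $O(k/T)$ in time $2^{O(T)}\mathrm{poly}(n,d)$. Together with [3], it already yields $O(\sqrt k)$ there. The difficulty in general is that the kernel has many dimensions, and finding them one at a time multiplies the loss by their number. Theorem 3.1 reduces this extra loss to logarithmic factors.

Section III draws on several known ideas. It reweights a sum-of-squares solution, as do Barak, Kothari and Steurer [11]. Its telescoping argument is that of correlation rounding [12, 13], with Gaussian observations as in [14]. Its integration by parts follows the score identity of Stam and Blachman [15]. Obtaining Euclidean sections through the Gaussian projection goes back to [16, 18]. The new step is to observe the unknown kernel at geometrically spaced noise levels, with twice as many observations at each weaker level.

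## II. Greedy Search

We describe an embedding by its kernel. For a subspace $E$ with orthogonal projector $P_E$, define the *cost*

$$c(E)=\max_{v\in V}\|P_Ev\|^2 .$$

The distortion of an embedding is the cost of its kernel. Cost is monotone under inclusion and subadditive over orthogonal sums. We will use two further facts.

**(A)** Every subspace of dimension $k+m$ contains an $m$-dimensional subspace of cost at most $\epsilon$. To see this, intersect it with an optimal kernel.

**(B)** If $E$ is spanned by eigenvectors of $B\succeq0$ with eigenvalues at least $\sigma>0$, then $c(E)\le\max_v v^TBv/\sigma$. This holds because $\sigma P_E\preceq B$.

We also need the Chevet–Gordon inequalities [17]. Let $S\subset\mathbb{R}^h$ be compact, with $r_S=\max_{z\in S}\|z\|$. Put $w_S=\mathbb{E}\max_{z\in S}\langle g,z\rangle$, where $g$ is standard Gaussian. For an $h\times m$ standard Gaussian matrix $G$,

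$$w_S-r_S\sqrt m\le \mathbb{E}\min_{\|y\|=1}\max_{z\in S}\langle Gy,z\rangle\le \mathbb{E}\max_{\|y\|=1}\max_{z\in S}\langle Gy,z\rangle\le w_S+r_S\sqrt m. \tag{2}$$

Both random variables in (2) are $r_S$-Lipschitz in $G$. By the Gaussian Poincaré inequality, their variances are at most $r_S^2$.

The relaxation of [1, 3] is

$$\gamma_0=\min\Big\{\max_{v\in V}v^TXv:\ \ \mathrm{tr}\,X=d-k,\ \ 0\preceq X\preceq I\Big\}. \tag{3}$$

It satisfies $\gamma_0\le\epsilon\le(k+1)\gamma_0$ [1, proof of Theorem 3.1]. We first use it to reduce the ambient dimension.

**Lemma 1:** In polynomial time one can find an orthogonal decomposition $\mathbb{R}^d=F\oplus H$ with $c(F)\le9\epsilon$ and $\dim H\le 2k$. One also obtains a matrix $X_H$ supported on $H$ such that $0\preceq X_H\preceq I/9$, $\mathrm{tr}\,X_H\ge\dim H-k$, and $v^TX_Hv\le\epsilon$ for all $v\in V$.

*Proof:* Let $X$ solve (3), and let $F$ be spanned by its eigenvectors with eigenvalues at least $1/9$. Put $H=F^\perp$ and $X_H=XP_H$. Fact (B) bounds $c(F)$. Moreover, $k=\mathrm{tr}(I-X)\ge\frac89\dim H$ and $\mathrm{tr}\,X_H\ge d-k-\dim F$. ∎

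**Theorem 2.1:** A randomized polynomial-time algorithm finds an orthonormal embedding of $V$ into $\mathbb{R}^k$ with distortion $O(\sqrt k)\,\epsilon_{opt}(k)$.

*Proof:* Apply Lemma 1 and put $m=\dim H-k$. If $m\le0$, any $(d-k)$-dimensional subspace of $F$ is a suitable kernel. Otherwise, it suffices to find an $m$-dimensional $E\subset H$ of cost $O(\sqrt k)\epsilon$ and use the kernel $F\oplus E$. Put $s=\min\{k,\lceil\log_2 2n\rceil\}$. We construct two candidates for $E$.

The first is the range of $A=X_H^{1/2}G$, where $G$ has $m$ independent standard Gaussian columns in $H$. The Poincaré inequality gives $\mathbb{E}\|X_H^{1/2}g\|\ge\sqrt{m-1/9}$. Apply (2) to the image of the unit ball under $X_H^{1/2}$. It shows that the least singular value of $A$ has mean at least $0.6\sqrt m$ and variance at most $1/9$. This singular value is therefore at least $0.1\sqrt m$ with probability at least $5/9$.

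Next apply (2) to $S=\pm X_H^{1/2}V$. Here $r_S\le\sqrt\epsilon$ and $w_S\le\sqrt{\epsilon\min\{2\ln 2n,\,2k\}}$. By Markov's inequality, $\max_v\|A^Tv\|^2=O(s+m)\epsilon$ with probability at least $3/4$. By (B), with probability at least $1/4$ the first candidate has dimension $m$ and cost

$$O(1+s/m)\,\epsilon. \tag{4}$$

We repeat the draw a constant number of times and keep the best result.

The second candidate is built one line at a time, using the block search of [9]. Let $H'\subset H$ be the orthogonal complement of the lines chosen so far. While $\dim H'>k$, fact (A) gives a unit vector $x^*\in H'$ with $\max_v\langle v,x^*\rangle^2\le\epsilon$.

Split an orthonormal basis of $H'$ into at most $3k/s$ blocks of size at most $s$. In each block, the normalized nonzero integer vectors of length at most $2\sqrt s$ form a 1-net of the unit sphere, of size $2^{O(s)}$. Some block carries at least $s/(3k)$ of the squared length of $x^*$. Hence some net point $z$ has $\langle z,x^*\rangle^2\ge s/(12k)$.

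For every net point $z$, solve the linear program

$$\min\Big\{\max_v|\langle v,x\rangle|:\ x\in H',\ \langle z,x\rangle=1\Big\}.$$

Every feasible $x$ has length at least 1, so the best solution spans a line of cost at most $12k\epsilon/s$. After $m$ steps, the total cost is at most

$$12(mk/s)\,\epsilon. \tag{5}$$

Since $(s/m)(mk/s)=k$, the smaller of (4) and (5) is $O(\sqrt k)\epsilon$. ∎

## III. Moment Programming

We now avoid the factor $m$ in (5) by rounding a stronger relaxation.

**Theorem 3.1:** Let $k\le q<d$ and $1\le t\le k$. Put $L=\log_2 2\rho$, where $\rho=(q+1)/(q+1-k)$. In time $(2k)^{O(tL^5)}\mathrm{poly}(n,d)$, a randomized algorithm finds an orthonormal embedding of $V$ into $\mathbb{R}^q$ with distortion
$$O\big(L^5+L^4k/t\big)\,\epsilon_{opt}(k).$$

**Corollary 3.2:** For $1\le T\le k$, an orthonormal embedding into $\mathbb{R}^k$ with distortion $O((k/T)\log^{10}2k)\,\epsilon_{opt}(k)$ can be found in randomized time $2^{O(T)}\mathrm{poly}(n,d)$. For $T=\min\{k,\log_22n\}$, this time is polynomial.

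*Proof:* Take $q=k$ and $t=T/L^6$. If $t<1$, the factor $k+1$ of [1] already suffices. ∎

The theorem follows by repeated use of the next lemma.

**Lemma 2:** Let $\gamma\ge\epsilon$ be positive. Let $H$ have dimension $h=k+m$, where $1\le m\le k$, and put $\ell=8+\lceil2\log_2(k/m)\rceil$. In time $(2k)^{O(t\ell^5)}\mathrm{poly}(n,d)$, with probability at least $1-1/(3k)$, one can find $E\subset H$ of some dimension $1\le r\le m$ such that
$$c(E)=O(\ell^4+\ell^3k/t)\cdot\gamma\, r/m .$$

*Proof of Theorem 3.1:* If $\gamma_0=0$, then $V$ spans at most $k$ dimensions and we are done. Otherwise, try each $\gamma=2^i\gamma_0$ with $0\le i\le\lceil\log_2(k+1)\rceil$. Discard runs that meet an infeasible program, and keep the best output. One of these values lies in $[\epsilon,2\epsilon]$, and we analyze that run.

Start from Lemma 1. While $\dim H>q$, apply Lemma 2, add $E$ to $F$, and replace $H$ by $H\cap E^\perp$. There are at most $k$ rounds. In each of them $m\ge q+1-k$, so $\ell=O(L)$.

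Since $r/m\le\sum_{i=m-r+1}^m1/i$, the ratios $r/m$ of all rounds but the last sum to at most $\ln\rho$. The last round adds at most 1. Subadditivity now gives the claimed bound on $c(F)$. Any $(d-q)$-dimensional subspace of $F$ serves as the kernel. ∎

The rest of this section proves Lemma 2. Identify $H$ with $\mathbb{R}^h$ and replace $V$ by its projection onto $H$.

If $m>t$, solve (3) in $H$, with trace $m$. Its value is at most $\gamma$ by (A). For $r=\lceil m/2\rceil$, the $r$-th largest eigenvalue of the solution is at least $m/(2h)$. By (B), the top $r$ eigenvectors span a subspace of cost at most $4k\gamma/t$, which suffices. From now on, assume $m\le t$.

### A. The Relaxation

Let $W$ be the union of $\gamma^{-1/2}V$ and the unit sphere of $\mathbb{R}^h$. For vectors and matrices, put

$$\|x\|_W=\max_{w\in W}|\langle w,x\rangle|,\qquad \|A\|_W=\max_{w\in W}\|A^Tw\|.$$

These dominate the Euclidean norm and the operator norm. We seek an $h\times m$ matrix $A$ with $\|A\|_W\le1$ and large Frobenius norm.

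Put $b_j=\ell2^{-j}$, and let $J$ be the least integer with $b_J\le m/t$. Then $2^J<2\ell t/m$ and $3\le J<\ell$. Set

$$M=2^{12}\ell^3,\qquad N_j=M2^{J-j},\qquad D=8m\ell M2^J=O(t\ell^5).$$

Let $P$ be a symmetric $h\times h$ matrix of indeterminates. We compute a linear functional $\tilde{\mathbb{E}}$ on polynomials in $P$ of degree at most $2D+4$, subject to these constraints:

- $\tilde{\mathbb{E}}1=1$.
- $\tilde{\mathbb{E}}$ vanishes on all multiples, within this degree, of $\mathrm{tr}P-m$ and of the entries of $P^2-P$.
- $\tilde{\mathbb{E}}f^2\ge0$ and $\tilde{\mathbb{E}}[f^2(1-w^TPw)]\ge0$ whenever $\deg f\le D+1$ and $w\in W$.

For unit $w$ the last constraint is redundant, because $1-w^TPw=\|(I-P)w\|^2$ modulo $P^2-P$. So this is an SDP of size $n(2k)^{O(D)}$. By (A), evaluation at a suitable rank-$m$ projector is a feasible solution.

### B. Observations at Many Noise Levels

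From $\tilde{\mathbb{E}}$ we construct an ordinary probability distribution on a collection of vectors in $\mathbb{R}^h$, called *columns*. Each level $0\le j\le J$ has one column $Y_j$. Each level $j\ge1$ also has a *pool* of $N_j$ further columns.

A column $y$ of level $j$ has weight $\theta_y=\theta_j=1-2^{-j}$. Write $\exp_D(x)=\sum_{s\le D}x^s/s!$, and define

$$Q=\frac12\sum_y\theta_y\,y^TPy,\qquad p=\tilde{\mathbb{E}}\exp_D(Q),$$

$$X=\frac{\tilde{\mathbb{E}}[\exp_D(Q)P]}{p},\qquad R=\frac{\tilde{\mathbb{E}}[Q^DP]}{D!\,p}.$$

Modulo $P^2-P$, every form $z^TPz$ is a sum of squares, and so is every power of $Q$. The constraints therefore imply

$$p\ge1,\qquad 0\preceq R\preceq X,\qquad \mathrm{tr}X=m,\qquad w^TXw\le1\quad(w\in W).$$

By Cauchy–Schwarz,

$$\|Xy\|_W^2\le y^TXy,\qquad \|Ry\|_W^2\le y^TRy. \tag{6}$$

Give the columns the joint density proportional to $p\varphi$, where $\varphi$ is the standard Gaussian density. Since $\theta_0=0$, the column $Y_0$ is standard Gaussian and independent of the others, and $X$ does not involve it. Permuting columns within a level preserves both $X$ and the distribution.

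For intuition, suppose that $P$ were a fixed projector and $D$ were infinite. A column of level $j$ would then have variance $2^j$ along the range of $P$ and variance 1 elsewhere. Representing such a column takes degree about $m2^j$, so each pool uses about the same share of $D$.

For $\nu=(\nu_1,\dots,\nu_J)$ with $0\le\nu_j\le N_j$, *reveal* the first $\nu_j$ columns of pool $j$. Write $\mathbb{E}_\nu$ for expectation conditional on the revealed columns. Define

$$\|U\|_\nu=(\mathbb{E}_\nu\|U\|^2)^{1/2},\qquad \bar X=\mathbb{E}_\nu X,\qquad \omega^2=\mathbb{E}_\nu\sum_{j=1}^JY_j^TRY_j .$$

The quantity $\omega$ measures the error caused by truncating the exponential.

**Lemma 3:** $\mathbb{E}\,\omega^2\le2^{-6\ell-2}$.

*Proof:* By Wick's formula, $\int Q^s\varphi/s!$ is a polynomial in the traces of powers of $P$, of degree $s$ in $P$. For $s\le D+1$, its image under $\tilde{\mathbb{E}}$ therefore equals its value $\mu_s$ at any rank-$m$ projector. These values satisfy

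$$\sum_{s\ge0}\mu_sz^s=\prod_y(1-z\theta_y)^{-m/2}.$$

Let $S$ be a random integer with $\Pr[S=s]$ proportional to $\mu_s$. Put $z=1+2^{-J-1}$ and $x=m\ell M$. Using $(1-a)^{-1}\le e^{2a}$ for $0\le a\le 1/2$, we get

$$\mathbb{E}z^S=\prod_{j=1}^J\big(1-(z-1)(2^j-1)\big)^{-m(N_j+1)/2}\le e^{x}.$$

Also $z^D\ge \exp(D2^{-J-2})=e^{2x}$, so $\Pr[S>D]\le e^{-x}$. Since $\theta_j\ge1/2$ for $j\ge1$,

$$\mathbb{E}\,\omega^2\le2\,\mathbb{E}\sum_y\theta_y\,y^TRy=\frac{4(D+1)\mu_{D+1}}{\sum_{s\le D}\mu_s}\le 8(D+1)e^{-x}\le72\cdot2^\ell xe^{-x}.$$

The claim follows because $x\ge2^{12}\ell^4$. ∎

Put $a_0=1$ and $a_i=\ell^{-1/2}$ for $i\ge1$. For $0\le j\le J$, define

$$Z_j=\sum_{i=0}^ja_iY_i,\qquad u_j=\mathbb{E}_\nu[XY_0\mid Z_j].$$

We will show that some $u_j$ is small in the norm $\|\cdot\|_W$ but well correlated with $Y_0$.

**Lemma 4:** For every value of the revealed columns, every $j$ and every $w\in W$,

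$$(\mathbb{E}_\nu\|u_j\|_W^2)^{1/2}\le\sqrt{mb_j}+\sqrt\ell\,\omega,\qquad(\mathbb{E}_\nu\langle w,u_j\rangle^2)^{1/2}\le\sqrt{b_j}+\sqrt\ell\,\omega. \tag{7}$$

Moreover, there are a constant $0\le\Lambda_j\le2/b_j$ and a random vector $e_j$ with $\|e_j\|_\nu\le2^{\ell}\omega$ such that

$$(1+j/\ell)\,\mathbb{E}_\nu[Y_0\mid Z_j]=Z_j-\Lambda_ju_j+e_j. \tag{8}$$

*Proof:* Put

$$\xi_i=2^{-i}XY_i+\theta_iRY_i,\qquad \zeta_i=Y_i-\theta_i(X-R)Y_i .$$

Let $\nabla_i$ and $\mathrm{div}_i$ act on the variable $Y_i$. From $\exp_D'=\exp_{D-1}$ and $P^2=P$ we obtain

$$\nabla_i(p\varphi)=-\zeta_i\,p\varphi,\qquad \mathrm{div}_i(Xp\varphi)=-\xi_i\,p\varphi .$$

Let $\psi$ be a smooth, compactly supported function of $Z_j$, and let $i\le j$. Integration by parts gives

$$\mathbb{E}_\nu[\psi\zeta_i]=\mathbb{E}_\nu\nabla_i\psi,\qquad \mathbb{E}_\nu[\psi\xi_i]=\mathbb{E}_\nu[X\nabla_i\psi].$$

Now $\nabla_i\psi=a_i\nabla_0\psi$, while $\zeta_0=Y_0$ and $\xi_0=XY_0$. Hence

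$$\mathbb{E}_\nu[\zeta_i\mid Z_j]=a_i\,\mathbb{E}_\nu[Y_0\mid Z_j],\qquad \mathbb{E}_\nu[\xi_i\mid Z_j]=a_iu_j. \tag{9}$$

The definitions give $\zeta_i=Y_i-(2^i-1)(\xi_i-RY_i)$. Multiply by $a_i$, sum over $i\le j$, and apply (9). This yields (8) with

$$\Lambda_j=\frac1\ell\sum_{i=1}^j(2^i-1),\qquad e_j=\sum_{i=1}^ja_i(2^i-1)\,\mathbb{E}_\nu[RY_i\mid Z_j].$$

Here $\Lambda_j\le 2^{j+1}/\ell=2/b_j$, and (6) gives $\|e_j\|_\nu\le2^{J+1}\omega\le2^\ell\omega$.

To prove (7), fix $z\in\mathbb{R}^h$ and integrate by parts in $Y_j$. Modulo $P^2-P$,

$$\int\exp_D(Q)\langle z,PY_j\rangle^2\varphi\,dY_j=\int\Big(\exp_D(Q)\,z^TPz+\theta_j\exp_{D-1}(Q)\langle z,PY_j\rangle^2\Big)\varphi\,dY_j .$$

Apply $\tilde{\mathbb{E}}$, use $\tilde{\mathbb{E}}[Q^D\langle z,PY_j\rangle^2]\ge0$, and integrate over the other unrevealed columns. We obtain

$$\mathbb{E}_\nu\Big[\tfrac1p\,\tilde{\mathbb{E}}\big[\exp_D(Q)\langle z,PY_j\rangle^2\big]\Big]\le2^j\,z^T\bar Xz. \tag{10}$$

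Summing (10) over an orthonormal basis gives $\mathbb{E}_\nu[Y_j^TXY_j]\le2^jm$. The form $(f,g)\mapsto\tilde{\mathbb{E}}[\exp_D(Q)fg]$ is positive semidefinite on affine polynomials. So Cauchy–Schwarz and (10) also give $\mathbb{E}_\nu\langle w,XY_j\rangle^2\le2^j$.

Finally, (9) shows that $u_j=a_j^{-1}\mathbb{E}_\nu[2^{-j}XY_j+\theta_jRY_j\mid Z_j]$, where $a_j^{-1}\le\sqrt\ell$. The two bounds just proved, together with (6) and Jensen's inequality, imply (7). ∎

The next lemma uses the geometric pool sizes. The bound $mb_j$ in (7) doubles at each lower level, and so does the number of columns over which we telescope.

**Lemma 5:** There is a $\nu$ such that, with probability at least $1/2$ over the revealed columns, $\omega\le2^{-3\ell}$ and

$$\|\Pi u_j\|_\nu\le\|\Pi\bar X\|_F+\kappa,\qquad\text{where }\ \kappa^2=\frac{mb_J}{32\ell}, \tag{11}$$

for all $j$ and all orthogonal projectors $\Pi$.

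*Proof:* For $j\ge1$, let $\Delta_j=\mathbb{E}_\nu[XY_0\mid Z_{j-1},Y_j]-u_{j-1}$. Since $Z_j$ is a function of $Z_{j-1}$ and $Y_j$,

$$u_j=\mathbb{E}_\nu[u_{j-1}+\Delta_j\mid Z_j].$$

Also $u_0=\bar XY_0$. Conditional expectation is a contraction, so induction gives

$$\|\Pi u_j\|_\nu\le\|\Pi\bar X\|_F+\sum_{i=1}^J\|\Delta_i\|_\nu. \tag{12}$$

Fix $j\ge1$ and regard $f(\nu)=\mathbb{E}\|u_{j-1}\|^2$ as a function of $\nu$. By (7) and Lemma 3, $0\le f\le4mb_{j-1}=8mb_j$.

Suppose $\nu_j<N_j$, and let $\nu'$ result from increasing $\nu_j$ by one. Swapping $Y_j$ with the next unrevealed column of pool $j$ preserves the distribution, $XY_0$, $Z_{j-1}$ and the revealed columns. By Pythagoras,

$$\mathbb{E}\|\Delta_j\|^2=f(\nu')-f(\nu).$$

Choose the $\nu_i$ independently and uniformly from $\{0,\dots,N_i-1\}$. The average over $\nu_j$ telescopes, so the mean of $\|\Delta_j\|^2$ is at most $8mb_j/N_j=8mb_J/M$. The sum in (12) thus has mean at most $\ell\sqrt{8mb_J/M}=\kappa/4$.

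By Markov's inequality, this sum exceeds $\kappa$ with probability at most $1/4$. By Lemma 3, $\omega>2^{-3\ell}$ with probability at most $1/4$. Some fixed $\nu$ does at least as well as the random one. ∎

### C. Rounding

We use Pisier's inequality in the following form [18, Ch. 2]. Let $\|\cdot\|_*$ be a norm on a finite-dimensional space, with $|x|\le\|x\|_*\le K|x|$ for some Euclidean norm $|\cdot|$. If $Y$ is standard Gaussian and $B=\mathbb{E}[f(Y)Y^T]$, then

$$\mathbb{E}\|BY\|_*^2=O(\log^22K)\ \mathbb{E}\|f(Y)\|_*^2 .$$

**Lemma 6:** Let $u$ and $Y$ be random vectors in $\mathbb{R}^h$, with $Y$ standard Gaussian. Suppose that $\mathbb{E}\|u\|_W^2\le mb$ and that $\mathbb{E}\langle w,u\rangle^2\le b$ for all $w\in W$. Let $B=\mathbb{E}[uY^T]$, and let $G$ be an $h\times m$ standard Gaussian matrix. Then $\mathbb{E}\|BG\|_W^2=O(\ell^2mb)$.

*Proof:* Let $\Sigma=\mathbb{E}uu^T$. On the range of $\Sigma$, define

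$$|x|=\|\Sigma^{-1/2}x\|/\sqrt h,\qquad \|x\|_*=\max\big\{|x|,\ \|x\|_W/\sqrt{mb}\big\}.$$

Since $w^T\Sigma w\le b$, we have $|x|\le\|x\|_*\le\sqrt{h/m}\,|x|$. Also $\mathbb{E}\|u\|_*^2\le2$ and $\log(2h/m)=O(\ell)$. Pisier's inequality for $f(Y)=\mathbb{E}[u\mid Y]$ gives $\mathbb{E}\|BY\|_W^2=O(\ell^2mb)$.

Bessel's inequality gives $\|B^Tw\|^2\le b$. Now apply (2) and its variance bound to $S=\pm B^TW$. ∎

*Proof of Lemma 2:* Partition the spectrum of $\bar X$ into the bands

$$I_j=(b_j/16,\ b_j/8]\quad(0\le j<J),\qquad I_J=[0,\ b_J/8].$$

These cover $[0,1]$ because $b_0\ge8$. One *trial* of the algorithm has three steps.

1. Choose $\nu$ and $j$ uniformly at random. Draw values for the revealed columns as independent standard Gaussians.
2. Compute $\bar X$ at these values, and its spectral projector $\Pi$ for the band $I_j$.
3. Draw an $h\times m$ standard Gaussian matrix $G$. Find $A$ maximizing $\langle A,\Pi G\rangle$ subject to $\|A\|_W\le1$.

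Step 3 is an SDP of polynomial size. There are $(2k)^{O(1)}$ columns, and each entry of $\bar X$ is a ratio of Gaussian integrals of explicit polynomials of degree at most $2D$. A trial therefore takes time $(2k)^{O(D)}\mathrm{poly}(n)$.

*Reaching the event of Lemma 5.* Step 1 selects the $\nu$ of that lemma with probability $2^{-O(\ell^2)}$. Under the distribution of Section III-B, the revealed columns have a density $f$ relative to Gaussian measure. It is a nonnegative polynomial of degree at most $2D$ and mean 1.

Hypercontractivity [19, Ch. 5] gives $\|f\|_4\le3^D\|f\|_2$, and Hölder's inequality then gives $\|f\|_2\le9^D$. By Cauchy–Schwarz, the event of Lemma 5 has Gaussian measure at least $81^{-D}/4$. Fix revealed columns in this event.

*Correlation.* Write $\tau=\mathrm{tr}(\Pi\bar X)$. Since $\mathrm{tr}\bar X=m$, with probability at least $1/\ell$ the chosen band satisfies

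$$j=J\ \text{ and }\ \tau\ge m/2,\qquad\text{or}\qquad j<J\ \text{ and }\ \tau\ge m/(2\ell).$$

Assume this, and put $B=\mathbb{E}_\nu[u_jY_0^T]$. Because $Y_0$ is independent of the other columns,

$$\mathbb{E}_\nu\langle\Pi u_j,Z_j\rangle=\mathbb{E}_\nu\langle\Pi XY_0,Z_j\rangle=\tau .$$

Taking the inner product of (8) with $\Pi u_j$ gives

$$(1+j/\ell)\,\mathrm{tr}(\Pi B)=\tau-\Lambda_j\|\Pi u_j\|_\nu^2+\mathbb{E}_\nu\langle\Pi u_j,e_j\rangle. \tag{13}$$

On the chosen band, $\|\Pi\bar X\|_F^2\le\tau b_j/8$. So (11) implies

$$\Lambda_j\|\Pi u_j\|_\nu^2\le\frac2{b_j}\Big(\frac{\tau b_j}4+2\kappa^2\Big)\le\frac\tau2+\frac m{8\ell}\le\frac{3\tau}4 .$$

By Lemma 4, the last term of (13) has absolute value at most $2\sqrt{m\ell}\,2^{-2\ell}\le m/(16\ell)\le\tau/8$. Therefore $\mathrm{tr}(\Pi B)\ge\tau/16$.

*The size of $A$.* Let $\Psi$ be the optimal value in step 3. By (7), Lemma 6 applies to $u_j$ and $Y_0$, under the conditional distribution, with $b=4b_j$. Taking expectations over $G$,

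$$\frac{m\tau}{16}\le\mathbb{E}\langle BG,\Pi G\rangle\le\mathbb{E}\big[\|BG\|_W\Psi\big]\le O\big(\ell\sqrt{mb_j}\big)\,(\mathbb{E}\Psi^2)^{1/2}.$$

We have $\|A\|_F\ge\Psi/\|\Pi G\|_F$. This ratio depends only on the direction of $\Pi G$, so it is independent of $\|\Pi G\|_F$. Hence

$$\mathbb{E}\|A\|_F^2\ge\frac{\mathbb{E}\Psi^2}{m\,\mathrm{rank}\,\Pi}=\Omega\Big(\frac{\tau^2}{\ell^2\,b_j\,\mathrm{rank}\,\Pi}\Big).$$

If $j<J$, then $b_j\,\mathrm{rank}\,\Pi\le16\tau$. If $j=J$, then $b_j\,\mathrm{rank}\,\Pi\le2km/t$. In both cases $\mathbb{E}\|A\|_F^2\ge2m/\beta$, where $\beta=O(\ell^3+\ell^2k/t)$. Since $\|A\|_F^2\le m$ always holds, $\|A\|_F^2\ge m/\beta$ with probability at least $1/\beta$.

Because $m\le t$, we have $\beta=2^{O(\ell)}$. So each trial produces such an $A$ with probability $2^{-O(D)}$. Run $2^{O(D)}\log 3k$ trials and keep the $A$ of largest Frobenius norm. This meets the stated bounds on time and failure probability.

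*Extracting the subspace.* The $m$ squared singular values of $A$ lie in $[0,1]$. Those that are at least $1/(2\beta)$ sum to at least $m/(2\beta)$, and they fall into $O(\ell)$ dyadic intervals. Some interval $[\sigma,2\sigma]$ therefore contains $r$ of them, with $r\sigma=\Omega(m/(\beta\ell))$.

Let $E$ be the span of the corresponding left singular vectors. Since $v^TAA^Tv\le\gamma$ for all $v\in V$, fact (B) gives $c(E)\le\gamma/\sigma=O(\beta\ell)\,\gamma r/m$. ∎

## IV. Hardness

Corollary 3.2 gives a polylogarithmic factor in polynomial time when $k=O(\log n)$. We now show that this cannot extend to all $k$.

**Theorem 4.1:** Assume the randomized ETH. There is a constant $c>0$ such that no randomized algorithm with running time $2^{k^c}\mathrm{poly}(n,d)$ finds an orthonormal embedding into $\mathbb{R}^k$ with distortion at most $k^c\epsilon_{opt}(k)$. This holds even for $d=k+1$.

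*Proof:* We use the following consequence of the theorem of Moshkovitz and Raz [20]. There is a constant $C$ such that, for $1/N\le\eta\le1/2$, a 3SAT formula of size $N$ can be converted into a bipartite constraint graph with these properties.

- It has at most $(N/\eta)^C$ edges, and is built in time polynomial in $N/\eta$ and the alphabet sizes.
- Its left and right alphabets satisfy $\log|\Sigma|\le\eta^{-C}$ and $|\Sigma'|\le\eta^{-C}$.
- If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\eta$ fraction of the edges.

Take $\eta=N^{-1/(3C+3)}$ and $r=\lceil\eta^{-1}\ln(4|\Sigma|)\rceil=O(N^{1/3})$. Delete isolated vertices, and let $\pi_y$ be the fraction of edges at the right vertex $y$.

Consider vectors $x=(x_{y,b})$ indexed by right vertices and their labels, with the Euclidean norm $\|x\|^2=\sum_{y,b}\pi_yx_{y,b}^2$. Let $k=N^{O(1)}$ be the dimension of this space. Let $\mathcal L$ consist of the following linear functionals, with all choices of signs.

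1. For each right vertex $y$, the functional $\sum_b\pm x_{y,b}$.
2. The functional $(2r\sqrt\eta)^{-1}\sum_{i=1}^r\pm x_{y_i,b_i}$, for each *admissible* sequence of edges $(u,y_i)$ and labels $b_i$. Admissible means that the edges share the left vertex $u$, and that no label of $u$ is compatible with more than $2r\sqrt\eta$ of the $r$ pairs. Repetitions are allowed.

There are $2^{O(N^{1/3}\log N)}$ functionals. Put $\mu=\min_{\|x\|=1}\max_{f\in\mathcal L}f(x)$.

If the formula is satisfiable, the indicator vector of a satisfying right labeling shows that $\mu\le1$.

Suppose it is unsatisfiable, and let $f(x)\le1$ for all $f\in\mathcal L$. Label each $y$ by a $b(y)$ maximizing $|x_{y,b}|$, and call this maximum $\alpha_y$. The first family gives $\alpha_y\le1$ and $\|x\|^2\le\sum_y\pi_y\alpha_y$.

Call a left vertex *good* if none of its labels satisfies more than a $\sqrt\eta$ fraction of its edges under this labeling. By soundness, at most a $\sqrt\eta$ fraction of all edges meet left vertices that are not good.

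At a good vertex, sample $r$ edges independently. By Hoeffding's inequality and a union bound over $|\Sigma|+1$ events, some sample is admissible with the labels $b(y_i)$ and underestimates the mean of $\alpha_y$ by at most $\sqrt\eta$. The second family then bounds that mean by $3\sqrt\eta$. Thus $\|x\|^2\le4\sqrt\eta$, and so $\mu^2\ge1/(4\sqrt\eta)$.

It remains to produce unit vectors. Identify $\mathcal L$ with a subset of $\mathbb{R}^k$ in orthonormal coordinates, and put $\lambda=2\max_{f\in\mathcal L}\|f\|$. Let

$$V=\Big\{\big(f/\lambda,\ \sqrt{1-\|f\|^2/\lambda^2}\big):\ f\in\mathcal L\Big\}\subset\mathbb{R}^{k+1}.$$

We have $\mathcal L=-\mathcal L$ and $\mu/\lambda\le1/2$. So every unit vector $(x,x_0)$ satisfies

$$\max_{v\in V}|\langle v,(x,x_0)\rangle|\ge\frac\mu\lambda\|x\|+\frac{\sqrt3}2|x_0|\ge\frac\mu\lambda .$$

Equality is attained with $x_0=0$, so $\epsilon_{opt}(k)=\mu^2/\lambda^2$. The thresholds in the two cases differ by the factor $1/(4\sqrt\eta)=N^{\Omega(1)}$. Since $\lambda=N^{O(1)}$, this gap survives rounding $V$ to rational unit vectors of polynomial bit length.

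For small enough $c$, the quantity $k^c$ is smaller than both this gap and $\sqrt N$. The assumed algorithm would then decide 3SAT in randomized time $2^{O(\sqrt N)}$. ∎
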